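# Agreement Without a Common Prior Is Undecidable: Two Bayesian Agents, One Event, Randomized Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\langle M,N,\varepsilon,\delta\rangle$-agreement framework models alignment as a conversation among $N$ Bayesian agents who need not share a prior. Their expectations of $M$ objectives must end within $\varepsilon$ of each other with probability above $1-\delta$. We prove that **no algorithm decides whether such a conversation exists**, when the agents keep their own priors and may randomize their messages. This holds for two agents, one binary event and a fixed finite state space, at every rational $\varepsilon\in[0,1)$ and $\delta\in(0,1)$. Hence, even when agreement is attainable, the number of messages it needs has no computable bound. It is also undecidable whether the agents can agree with certainty, and whether they can agree with probability arbitrarily close to one. For exact agreement, these results hold for priors arbitrarily close to each other.

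The main tool is a universality theorem: agreeing on one event can force two agents to steer their beliefs into any prescribed finite set of rational, full-support targets. We also show that the optimal failure probability is computable to any additive precision. The barrier therefore concerns exact thresholds and relative error, and any positive margin in $\delta$ restores decidability.

## 1 Introduction

A human and an AI system observe different things, and they may also interpret the same observations differently. Conversation can overcome the first kind of difference. Bayesians with a common prior cannot agree to disagree (Aumann 1976), and on a finite state space they reach exact agreement in finitely many messages (Geanakoplos and Polemarchakis 1982). Agreement within $\varepsilon$ with probability $1-\delta$ takes $O(1/(\delta\varepsilon^2))$ messages, whatever the size of the state space (Aaronson 2005).

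Nayebi (2025) argues that a theory of alignment must also handle the second kind of difference. That paper drops the common prior assumption (CPA) and asks which obstacles remain for ideal agents. It states a lower bound of $\Omega(MN^2\log(1/\varepsilon))$ bits and an upper bound of $O(MN^2D+M^3N^7/(\varepsilon\delta)^2)$ messages, where $D$ is the number of states.

If agents keep their own priors, as the agreement criterion specifies, the upper bound needs a further hypothesis. Two agents who have no private information, and whose prior means differ by more than $\varepsilon$, never agree. Two questions therefore come before any question of rates. *Which agents can reach agreement? When they can, is the length of the conversation controlled by $M,N,D,\varepsilon,\delta$?*

We show that the first question is undecidable (Theorem 1) and that the answer to the second is no (Corollary 1). The agents in our construction are honest and computationally unbounded, and they may randomize. Their signals are independent, and they agree on the distribution of those signals. They differ only on how the signals bear on one event.

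Without the CPA, disclosure can destroy agreement, so the agents may have to control exactly what each of them learns. Theorem 2 shows that a single event can impose an essentially arbitrary finite list of admissible final beliefs. Reaching that list can require carrying out a computation (§4). We then show what remains computable (§5) and discuss the consequences for alignment (§6).

## 2 Related Work

| Work | Needs CPA | Question | Answer |
|---|---|---|---|
| Geanakoplos and Polemarchakis (1982) | yes | exact agreement | always attainable |
| Aaronson (2005) | yes | approximate agreement | $O(1/(\delta\varepsilon^2))$ messages |
| Hązła et al. (2019) | yes | computing opinions on a network | PSPACE-hard |
| Bedaywi et al. (2026) | yes | finding short, optimal protocols | NP-hard |
| Nayebi (2025) | no | cost of agreement | polynomial bounds stated |
| **This paper** | **no** | **attainability, with randomized messages** | **undecidable** |

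*Table 1: Complexity results on agreement and Bayesian communication.*

Table 1 lists the closest results. Collina et al. (2025) replace the CPA by calibration against realized outcomes, a condition that Bayesians with different priors need not satisfy. Undecidability is known for fault-tolerant approximate agreement in distributed computing (Rybicki and Verbitsky 2026), a topological problem that involves no beliefs.

We use several existing ideas. Describing a conversation as a bi-martingale, and bounding it by biconvex sets and functions, is due to Aumann and Hart (1986). Alonso and Câmara (2016) study one-way disclosure under different priors. Our guard signals adapt the use of one player's indifference to fix the other's mixed strategy, as in the universality theorem for Nash equilibria (Datta 2003). Encoding Diophantine equations by matrix products is classical (Salomaa and Soittola 1978). Proposition 2 is an analogue of the computability of information complexity (Braverman and Schneider 2016).

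Paes Leme et al. (2023) optimize conversations between agents with binary types and show that their finite-grid method fails for larger type spaces. Basu et al. (2025) present a decision procedure for secure two-party computation, based on semi-algebraicity of the associated lamination hulls. We do not use that work. Proposition 1(b) is incompatible with a decision procedure for the lamination hulls of arbitrary finite sets in arbitrary dimension. Its proof is given in full.

## 3 The Agreement Framework

**Setup.** We take $M=1$ and $N=2$. The state space is $S=X\times Y\times\{0,1\}$, and the objective is $f(x,y,\omega)=\omega$. Alice observes the signal $x$ and Rob observes $y$. Their priors $\mathbb P^{\mathbf A},\mathbb P^{\mathbf R}$ are rational, have full support, and are commonly known.

**Information flow.** A *protocol* has a finite bound $T$ on its number of messages. The transcript determines who speaks next, or that the conversation stops. The speaker draws a message from a distribution that depends on their signal and the transcript. Messages may be real numbers. The protocol is commonly known, and each agent updates their own prior by Bayes' rule.

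**Agreement criterion.** A protocol *fails* when the two final expectations of $f$ differ by more than $\varepsilon$. It achieves $\langle1,2,\varepsilon,\delta\rangle$-agreement if it fails with probability less than $\delta$. Let $\delta^*$ be the infimum of the failure probability over all protocols. In our hard instances the priors give $(x,y)$ the same law, so they also give failure the same probability.

**Score instances.** A *score instance* consists of full-support rational distributions $p^{\rm in}$ on $X$ and $q^{\rm in}$ on $Y$, and rational matrices $A,B$ indexed by $X\times Y$. It defines two priors with marginal $p^{\rm in}\otimes q^{\rm in}$ and

$$
\mathbb P^{\mathbf A}(\omega=1\mid x,y)=\tfrac{1+\varepsilon}{2}+\iota A(x,y),\qquad
\mathbb P^{\mathbf R}(\omega=1\mid x,y)=\tfrac{1-\varepsilon}{2}+\iota B(x,y). \tag{1}
$$

Here $\iota>0$ is any rational small enough to keep these numbers in $(0,1)$.

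Given a transcript, the signals have a product law $p\otimes q$. Define the *scores*

$$a_x=\sum_y A(x,y)q(y),\qquad b_y=\sum_x p(x)B(x,y).$$

Alice's expectation minus Rob's is $\varepsilon+\iota(a_x-b_y)$. For every $\varepsilon\in[0,1)$, therefore,

$$
\Pr[a_x>b_y]\ \le\ \Pr[\text{failure}]\ \le\ \Pr[a_x\ne b_y]. \tag{2}
$$

**Belief dynamics.** A message from Alice leaves $q$ unchanged and replaces $p$ by a random distribution with mean $p$. Conversely, every finitely supported split of $p$ is realized by some message (Aumann and Maschler 1995). The same holds for Rob. A function of $(p,q)$ is *biconvex* if it is convex in each argument separately. By Jensen's inequality, the expectation of a continuous biconvex function cannot decrease during a protocol. The expectation of a bilinear function stays constant.

## 4 Undecidability and Lower Bounds

**Theorem 1 (Agreement Is Undecidable).** *For each question below there are fixed finite sets $X,Y$ with the following property. Fix any rationals $\varepsilon\in[0,1)$, $\delta\in(0,1)$ and $\nu>0$. No algorithm, given the two priors, decides the question.*

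- *(a) Does some protocol achieve $\langle1,2,\varepsilon,\delta\rangle$-agreement?*
- *(b) Does some protocol fail with probability zero?*
- *(c) Is $\delta^*=0$?*

*This remains true when both priors give $(x,y)$ the same product law and*

$$
\bigl|\mathbb P^{\mathbf A}(\omega=1\mid x,y)-\mathbb P^{\mathbf R}(\omega=1\mid x,y)\bigr|\le\varepsilon+\nu\quad\text{for all }x,y. \tag{3}
$$

Condition (3) is sharp. If it holds with $\nu=0$, the agents agree with certainty after announcing their signals. For $\varepsilon=0$, the priors in Theorem 1 are within $L^1$ distance $2\nu$. Thus the conclusion of Geanakoplos and Polemarchakis, which always holds under the CPA, becomes undecidable under arbitrarily small departures from it.

Duplicating Rob and adding trivial tasks extends the theorem to every $N\ge2$ and $M\ge1$ with broadcast messages.

**Corollary 1 (No Computable Message Bound).** *Fix $X,Y,\varepsilon,\delta$ as in Theorem 1(a). Among instances in which agreement is attainable, the least number of messages needed is not bounded by any computable function of the bit length of the priors. In particular, it has no finite bound depending only on $M,N,D,\varepsilon,\delta$.*

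*Proof.* For a given $T$, it is decidable whether $T$ messages suffice (Proposition 2(a) below). A computable bound would therefore decide question (a). ∎

### 4.1 One Event Is Universal

Let $L\ge8$ be an integer. A *steering problem of size $L$* consists of:

- finite sets $X_0\ni x_*$ and $Y_0\ni y_*$ of *core* signals;
- a start $z^0$ and targets $z^1,\dots,z^J$, where $1\le J\le L$ and $z^j=(P^j,Q^j)\in\Delta(X_0)\times\Delta(Y_0)$;
- a price $c_j\in\{\frac12,1\}$ for each target.

For $0\le j\le J$, all coordinates of $z^j$ are rational and at least $1/L$, and $P^j(x_*)=Q^j(y_*)=\frac12$. The last condition is a normalization, obtained by giving each agent one dummy signal.

A *core protocol* is a protocol for signals drawn from $P^0\otimes Q^0$. We write $z_T$ for its final pair of beliefs.

**Theorem 2 (Universality of Agreement).** *For each $L$ there is a rational $\theta>0$ with the following property. From a steering problem of size $L$ and a rational $\eta\in[0,\theta]$, one can compute a score instance with $X\supset X_0$ and $Y\supset Y_0$. The sets $X,Y$ and the probability $m^0$ of $X_0\times Y_0$ depend only on $X_0,Y_0,J$. Moreover:*

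*(a) Every protocol, restricted to core signals, is a core protocol satisfying*

$$
\Pr[a_x>b_y]\ \ge\ m^0\,\mathbb E_{\rm core}\Bigl[\min_{1\le j\le J}\bigl(\eta c_j+\theta\|z_T-z^j\|_1\bigr)\Bigr].
$$

*(b) Every core protocol with finite message alphabets extends, using at most three more messages, to a protocol satisfying*

$$
\Pr[a_x\neq b_y]\ \le\ m^0\eta\,\mathbb E_{\rm core}[c(z_T)]+\Pr\nolimits_{\rm core}[z_T\text{ is not a target}].
$$

*Here $c(z)$ is the least price of a target equal to $z$, or $0$ if there is none.*

When $\eta=0$, agreeing with certainty is therefore equivalent to steering the core beliefs into the target set.

The difficulty is that one event supplies only one comparison for each pair of signals, and the agents can escape a comparison by revealing that a signal did not occur. We give each target its own *guard* signals. The scores of Alice's guards read the coordinates of Rob's core belief, and Rob's core signals need those guards to raise their own scores. The same holds with the agents exchanged. Guards of different targets cannot coexist without disagreement, and one bilinear identity prevents the agents from discarding coordinates. Prices are paid by a rare *dissenter* signal. The proof is in Appendix B.

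### 4.2 Steering Encodes Computation

Let $\mathcal H\subset\mathbb N$ be the halting set. Lipschitz constants on beliefs refer to the $L^1$ norm.

**Proposition 1 (Hard Steering Problems).** *There are fixed $L,J,X_0,Y_0$ and $K\ge1$, and an algorithm that maps each $\kappa\in\mathbb N$ to three steering problems with the following properties.*

*(a) In the first, if $\kappa\in\mathcal H$, some core protocol always ends at a target and has expected price below $1$. If $\kappa\notin\mathcal H$, some $K$-Lipschitz biconvex $\Phi$ has $\Phi(z^0)=1$ and $\Phi(z^j)\le c_j$ for all $j\geq1$.*

*(b) In the second, some core protocol ends at a target with probability one if and only if $\kappa\in\mathcal H$.*

*(c) In the third, if $\kappa\notin\mathcal H$, then for every $k$ some core protocol with $4k+1$ messages misses the targets with probability at most $8^{-k}$. If $\kappa\in\mathcal H$, some $K$-Lipschitz biconvex $\Phi$ has $\Phi(z^0)>0$ and $\Phi(z^j)\le0$ for all $j\geq1$.*

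*The protocols asserted to exist can be taken to have finite alphabets.*

In the construction (Appendix C), the belief about Rob's signal performs a random walk on five points. The belief about Alice's signal stores a vector. An excursion of the walk to the left or to the right carries out one step of a matrix product.

**Proof of Theorem 1.** Apply Theorem 2 to the three problems, and define priors by (1). Taking $\iota$ small ensures (3).

*(a)* Fix a rational $\eta$ with $0<\eta<\min(\theta/K,\delta)$, and put $\delta_0=m^0\eta$. If $\kappa\in\mathcal H$, Theorem 2(b) gives a protocol with $\Pr[a_x\ne b_y]<\delta_0$. If $\kappa\notin\mathcal H$, then

$$\eta c_j+\theta\|z-z^j\|_1\ge\eta\Phi(z)\quad\text{for all }z\text{ and }j\geq1.$$

Theorem 2(a) and biconvexity now give $\Pr[a_x>b_y]\ge m^0\eta\Phi(z^0)=\delta_0$ for every protocol.

It remains to move the threshold from $\delta_0$ to $\delta$. Give Alice one more signal $x_\infty$, with probability $\pi$ determined by $\pi+(1-\pi)\delta_0=\delta$. Its row in $A$ is a constant above all old entries of both matrices. Its row in $B$ is a constant below all of them.

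The signal $x_\infty$ always has $a_{x_\infty}>b_y$. After any transcript, its presence leaves Alice's other scores unchanged and can only lower Rob's. Conditioned on $x\ne x_\infty$, a protocol is a protocol for the old instance. So if $\kappa\notin\mathcal H$, every protocol has $\Pr[a_x>b_y]\ge\delta$. If $\kappa\in\mathcal H$, Alice first announces whether $x=x_\infty$, and the old protocol then gives $\Pr[a_x\neq b_y]<\delta$. By (2), agreement is attainable exactly when $\kappa\in\mathcal H$.

*(b)* Take $\eta=0$. By (2) and Theorem 2, a protocol with failure probability zero exists exactly when some core protocol ends at a target almost surely. This happens exactly when $\kappa\in\mathcal H$.

*(c)* Take $\eta=0$. If $\kappa\notin\mathcal H$, Theorem 2(b) gives $\delta^*=0$. If $\kappa\in\mathcal H$, Theorem 2(a) gives $\delta^*\ge m^0\theta\,\Phi(z^0)/K>0$. ∎

## 5 Computability of the Optimal Failure Probability

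Theorem 1 cannot be strengthened to an additive gap in $\delta$.

Consider any $N$ agents with partitions of a finite set $S$, rational full-support priors, a rational objective, a rational $\varepsilon\ge0$, and broadcast messages. Failure means that some pair of expectations differ by more than $\varepsilon$. Its probability is taken under a given rational distribution on $S$, such as one agent's prior.

**Proposition 2 (A Margin Restores Decidability).** *In this setting:*

- *(a) given $T$ and a rational $\delta$, it is decidable whether some protocol with at most $T$ messages fails with probability below $\delta$;*
- *(b) given a rational $\gamma>0$, one can compute $\delta^*$ to within $\gamma$.*

**Algorithm 1: Bracketing $\delta^*$.**

1. Initialize the bounds $0\le\delta^*\le1$.
2. For $T=1,2,\dots$:
   - Improve the upper bound using the optimal failure probability for $T$ messages, approximated from above to within $1/T$.
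   - Take the $T$-th rational polynomial. If it is separately concave and dominates the success function, use it to improve the lower bound.
   - Stop if the two bounds are within $\gamma$.

Appendix D defines the success function and proves termination. By part (b), question (a) of Theorem 1 is recursively enumerable and question (c) is co-recursively enumerable. Our reductions show that they are complete for these classes.

## 6 Discussion

**What changes without a common prior?** The results have three consequences for agreement-based accounts of alignment.

1. **Small models do not ensure decidability.** Reducing the numbers of objectives, agents and states can lower communication costs. The barrier here persists with one objective, two agents and a fixed state space.

2. **Full disclosure can be the wrong protocol.** In the instances of Theorem 1(c), announcing both signals fails on $(x_*,y_*)$, an event of fixed positive probability. When $\kappa\notin\mathcal H$, partial disclosure achieves any failure probability $\delta>0$ in $O(1+\log(1/\delta))$ messages.

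3. **Certification needs an additive margin.** No algorithm approximates $\delta^*$ within a multiplicative factor, since that would decide whether $\delta^*=0$. An algorithm can always distinguish $\delta^*<\delta$ from $\delta^*>\delta+\gamma$.

**Limitations and future work.** These are worst-case results. The state space is large, and the priors are finely tuned. Randomization is essential: deterministic protocols induce only finitely many partitions of $X\times Y$, so their attainability problem is decidable.

Three questions remain open here. How few signals suffice for undecidability? Does question (c) become decidable with a margin in $\varepsilon$? What changes when three or more agents have private channels?

## Appendix A: Notational Preliminaries

We write $(t)_+=\max(t,0)$, $(t)_-=\max(-t,0)$, and $\mathbf 1[\cdot]$ for an indicator. We use two classical theorems.

- **Davis–Putnam–Robinson–Matiyasevich** (Matiyasevich 1993). There is an integer polynomial $R(\kappa,\zeta_1,\dots,\zeta_s)$ such that $\kappa\in\mathcal H$ if and only if $R(\kappa,\cdot)$ has a root in $\mathbb N^s$.
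- **Tarski (1951).** The first-order theory of the real ordered field has effective quantifier elimination and is decidable.

## Appendix B: Proof of Theorem 2

Constants in $O(\cdot)$ depend only on $L$. The rational $\sigma>0$ is chosen sufficiently small in terms of $L$. Put

$$H=8L^3,\qquad d=10H,\qquad d_j=d/c_j-\tfrac13,\qquad \theta=\sigma^4.$$

In particular $d\eta\le\sigma^3$.

### B.1 Construction

Alice's signals are $X_0$ and the guards $U_j=\{u_{jy}:y\in Y_0\}$, for $1\le j\le J$. Rob's signals are $Y_0$, the guards $V_j=\{v_{jx}:x\in X_0\}$, and dissenters $s_1,\dots,s_J$. Let $U=\bigcup_jU_j$ and $V=\bigcup_jV_j$.

To define $p^{\rm in}$ and $q^{\rm in}$, give the core signals the weights $P^0$ and $Q^0$, give every other signal weight $3$, and normalize.

Let $\chi(x,y)=\mathbf 1[x=x_*,\,y=y_*]-\frac14$ on the core, extended bilinearly to distributions. Then $\chi(P^j,Q^j)=0$ for $0\le j\le J$. On $X_0\times Y_0$ set

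$$A=-1+2\sigma\chi+d\eta,\qquad B=-1+\sigma\chi.$$

These entries lie in $[-1.1,-0.9]$. Everywhere else $A=B$, with the following values.

| | core $y'$ | guard $v_{kx}$ | dissenter $s_k$ |
|---|---|---|---|
| core $x'$ | as above | $\mathbf 1[x'=x]/P^k(x)$ | $-d_k$ |
| guard $u_{jy}$ | $\mathbf 1[y'=y]/Q^j(y)$ | $H\,\mathbf 1[j\ne k]$ | $-d_k\mathbf 1[j=k]$ |

All entries lie in $[-2d,H]$.

For a pair of beliefs $(p,q)$, put $p_0=p(X_0)$, $q_0=q(Y_0)$ and $m=p_0q_0$. When $m>0$, let $\bar z=(\bar p,\bar q)$ be the beliefs conditioned on the core. For core $x,y$, the scores are

$$
\begin{aligned}
a_x&=q_0\bigl(-1+2\sigma\chi(x,\bar q)+d\eta\bigr)+\sum_k\frac{q(v_{kx})}{P^k(x)}-\sum_kd_kq(s_k),\\
a_{u_{jy}}&=\frac{q(y)}{Q^j(y)}+Hq(V\setminus V_j)-d_jq(s_j),\\
b_y&=p_0\bigl(-1+\sigma\chi(\bar p,y)\bigr)+\sum_k\frac{p(u_{ky})}{Q^k(y)},\\
b_{v_{jx}}&=\frac{p(x)}{P^j(x)}+Hp(U\setminus U_j),\\
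b_{s_j}&=-d_j\,p(X_0\cup U_j).
\end{aligned}\tag{4}
$$

### B.2 Reaching Agreement: Part (b)

Run the core protocol. An agent with a non-core signal sends each message with its average probability under the current core belief. The transcript then has the same law as in the core protocol, and every non-core signal keeps weight $3$ relative to its side's core mass.

Suppose the core beliefs end at a target, and let $j$ be its cheapest index. Define the desired relative weights

$$
\frac{p(u_{jy})}{p_0}=Q^j(y)\bigl(2-\sigma\chi(P^j,y)\bigr),\quad
\frac{q(v_{jx})}{q_0}=P^j(x)\bigl(2-2\sigma\chi(x,Q^j)-d\eta\bigr),\quad
\frac{q(s_j)}{q_0}=\frac{\eta c_j}3.
$$

All other non-core signals have desired weight zero. Every desired weight lies in $[0,3]$.

An agent with a core signal says "stay". An agent with a non-core signal says "stay" with probability one third of its desired weight. If either agent does not stay, both signals are announced. This takes at most three messages. An announced pair lies outside the core block, where $A=B$, so its scores are equal.

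If both agents stay, the beliefs have the desired weights. Summing these weights gives

$$p_0=\tfrac13,\qquad 1/q_0=3-d\eta+\eta c_j/3=3-\eta c_jd_j.$$

By (4), all of Alice's remaining signals have score $q_0(1-\eta c_jd_j/3)=\frac13$. All of Rob's have score $p_0=\frac13$, except $s_j$. The scores therefore differ with conditional probability $q(s_j)=m\eta c_j$.

Core pairs always stay. Averaging over transcripts thus gives $m^0\eta\,\mathbb E_{\rm core}[c(z_T)]$. Transcripts that miss the targets contribute at most their probability. This proves (b).

### B.3 Small Disagreement Selects a Target

For fixed $(p,q)$, take expectations over $p\otimes q$ and define

$$F=\Pr[a_x>b_y],\qquad \mathrm{Dev}=\mathbb E|a_x-b_y|,\qquad G=\mathbb E[a_x-b_y].$$

Since $G=p^{\mathsf T}(A-B)q$, we have

$$G=m\bigl(\sigma\chi(\bar p,\bar q)+d\eta\bigr). \tag{5}$$

The *reference pair* for target $j$ puts masses $\frac13P^j(x)$ on $x$, $\frac23Q^j(y)$ on $u_{jy}$, $\frac13Q^j(y)$ on $y$, and $\frac23P^j(x)$ on $v_{jx}$.

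**Lemma 1 (Selection Lemma).** *If $m>0$ and $\mathrm{Dev}\le\sigma^2m$, then $(p,q)$ is within $O(\sigma)$ of the reference pair of some target.*

*Proof.* Put $\tau=\sigma^2$ and $\ell=\mathbb E\,b_y$. Jensen's inequality gives $\mathbb E|a_x-\ell|\le\tau m$. The triangle inequality then gives $\mathbb E|b_y-\ell|\le2\tau m$.

*Step 1: dissenters are negligible.* Rob's core signals have total mass $q_0$ and scores at least $-1.1p_0$. Hence $\ell\ge-2p_0$. Each dissenter has $b_{s_k}\le-4p_0$, so $|b_{s_k}|\le2|b_{s_k}-\ell|$. It follows that

$$\sum_kq(s_k)|b_{s_k}|\le4\tau m,\qquad \sum_kq(s_k)\le\tau q_0.$$

Let $a'$ denote Alice's scores in (4) with the dissenter terms deleted. The first sum above equals $\mathbb E|a_x-a'_x|$. Therefore

$$\mathbb E|a'_x-\ell|\le5\tau m,\qquad \mathbb E|b_y-\ell|\le5\tau m. \tag{6}$$

We now work with $a'$ and $b$. All guards have nonnegative scores of this kind.

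*Step 2: both sides have guards.* Suppose $q(V)\le1/(4L)$. Then $q_0\ge0.9$, and every core $x$ has $a'_x\le-\frac12$. By (6), $\ell\le-\frac13$. The same conclusion follows symmetrically if $p(U)\le1/(4L)$.

In either case, (6) shows that all guards together have mass $O(\tau)$. The function $\mathrm{Dev}$ is $O(1)$-Lipschitz in the beliefs, so its value at $(\bar p,\bar q)$ is $O(\tau)$. At that pair, with $s=\bar p(x_*)$ and $t=\bar q(y_*)$,

$$\frac{a_x-b_y-d\eta}{\sigma}=2t\,\mathbf 1[x=x_*]-s\,\mathbf 1[y=y_*]-\tfrac14.$$

This quantity must have mean absolute value $O(\sigma)$. It is at most $-\frac14$ when $x\ne x_*$, so $s=1-O(\sigma)$. Its mean is $st-\frac14$, so $t=\frac14+O(\sigma)$. But then it equals $\frac14+O(\sigma)$ on the event $\{x=x_*,y\ne y_*\}$, which has probability $\frac34+O(\sigma)$. This is a contradiction. Hence $p(U),q(V)>1/(4L)$.

*Step 3: the guards belong to one target.* Since guards have nonnegative scores, (6) and Step 2 give $\ell\ge-O(\tau m)$. Since core scores are at most $L$, (6) gives $\ell\le L+1$.

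Choose $j$ with $p(U_j)\ge1/(4L^2)$. Every guard in $V\setminus V_j$ has score at least $H/(4L^2)=2L\ge\ell+1$. Thus $q(V\setminus V_j)=O(\tau m)$. This gives $q(V_j)\ge1/(4L^2)$, and the same argument gives $p(U\setminus U_j)=O(\tau m)$.

*Step 4: the core beliefs are close to restrictions of the target.* Let $Y'$ be the set of core $y$ with $p(u_{jy})\ge p_0/(2L)$.

If $y\notin Y'$, then (4) gives $b_y\le-0.4p_0+O(\tau m)$. Hence $\ell-b_y\ge p_0/3$, and (6) gives $q(y)=O(\tau q_0)$.

If $y\in Y'$, then (6) gives $a'_{u_{jy}}=\ell+O(\tau q_0)$. By (4), $q(y)=\ell Q^j(y)+O(\tau q_0)$.

Summing over $y$ shows that $Y'$ is nonempty and

$$\bar q=Q^j(\,\cdot\mid Y')+O(\tau),\qquad \ell\,Q^j(Y')=q_0(1+O(\tau)).$$

Symmetrically, for some nonempty $X'\subseteq X_0$,

$$\bar p=P^j(\,\cdot\mid X')+O(\tau),\qquad \ell\,P^j(X')=p_0(1+O(\tau)).$$

*Step 5: no coordinate is missing.* Since $|G|\le\mathrm{Dev}$, identity (5) gives $\bar p(x_*)\bar q(y_*)=\frac14+O(\sigma)$. Thus $x_*\in X'$ and $y_*\in Y'$, and

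$$\frac{1}{4P^j(X')Q^j(Y')}=\frac14+O(\sigma).$$

Every coordinate of $z^j$ is at least $1/L$, so $X'=X_0$ and $Y'=Y_0$.

Each core $y$ now has mass at least $q_0/(2L)$. By (6), $b_y=\ell+O(\tau p_0)=p_0(1+O(\tau))$. By (4), $p(u_{jy})=Q^j(y)\,p_0(2+O(\sigma))$. The total mass is one, so $p_0=\frac13+O(\sigma)$. The argument for $q$ is symmetric. ∎

### B.4 The Failure Bound: Part (a)

**Lemma 2 (Exact Penalty Lemma).** *Whenever $m>0$, there is a target $j$ such that*

$$F-\frac{\sigma}{6d}\,m\chi(\bar p,\bar q)\ \ge\ m\bigl(\eta c_j+\theta\|\bar z-z^j\|_1\bigr). \tag{7}$$

*Proof.* Suppose first that $\mathrm{Dev}>\sigma^2m$. Scores differ by at most $3d$, so

$$\mathrm{Dev}=2\,\mathbb E(a_x-b_y)_+-G\le6dF-G.$$

By (5), the left side of (7) is at least $\sigma^2m/(6d)$. For any $j$, the right side is at most $5\sigma^4m$. So (7) holds.

Otherwise, let $j$ be given by Lemma 1. Call the signals in $X_0\cup U_j$ and $Y_0\cup V_j$ *active*, and put $\lambda=q(s_j)=O(\sigma)$. By (4):

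- each active signal has mass at least $1/(4L)$ and score $\frac13+O(\sigma)$;
- every other guard has score in $[2,H]$;
- each dissenter $s_k$ with $k\ne j$ has score in $[-0.7d,-1]$;
- the score of $s_j$ lies in $[-d_j,0)$, below all of Alice's scores.

Separate the contribution of $s_j$ from the rest by defining

$$\Sigma_\pm=\sum_{x,\ y\ne s_j}p(x)q(y)(a_x-b_y)_\pm,\qquad\Sigma=\Sigma_++\Sigma_-.$$

The list above shows that all active scores are within $O(\Sigma)$ of one number $\ell$. It also shows that the inactive signals other than $s_j$ have total mass $O(\Sigma)$. The guard formulas in (4) therefore give

$$p(x)=\ell P^j(x)+O(\Sigma),\qquad q(y)=(\ell+\lambda d_j)Q^j(y)+O(\Sigma)$$

for core $x,y$. Consequently,

$$\|\bar z-z^j\|_1=O(\Sigma),\qquad\chi(\bar p,\bar q)=O(\Sigma),\qquad p_0=\ell+O(\Sigma). \tag{8}$$

Average the formula for $b_y$ over $y\sim Q^j$. This gives

$$\ell=-p_0+p(U_j)+O(\Sigma)=1-2p_0+O(\Sigma).$$

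Hence $\ell=\frac13+O(\Sigma)$, and so $\mathbb E\,a_x=\frac13+O(\Sigma)$. Using $d_j+\frac13=d/c_j$ and $\lambda=O(\sigma)$, we obtain

$$G=\Sigma_+-\Sigma_-+\lambda\bigl(\mathbb E\,a_x-b_{s_j}\bigr)\le\Sigma_+-\Sigma_-+\frac{\lambda d}{c_j}+O(\sigma\Sigma).$$

By (5) and (8), $G=md\eta+O(\sigma\Sigma)$. Therefore

$$\lambda\ge m\eta c_j+\frac{c_j}{d}(\Sigma_--\Sigma_+)-O(\sigma\Sigma).$$

Every pair containing $s_j$ has $a_x>b_y$. Every other pair has $a_x-b_y\le H+0.7d=0.8d$. Since $\frac12\le c_j\le1$,

$$F\ge\lambda+\frac{\Sigma_+}{0.8d}\ge m\eta c_j+\frac{\Sigma}{4d}-O(\sigma\Sigma).$$

By (8), both $\sigma m\chi(\bar p,\bar q)$ and $\theta\|\bar z-z^j\|_1$ are $O(\sigma\Sigma)$. For small $\sigma$, inequality (7) follows. ∎

To prove part (a), average (7) over the final transcripts. When $m=0$, read both terms containing $m$ as zero, so that the inequality is trivial.

The function $m\chi(\bar p,\bar q)$ is bilinear in $(p,q)$ and vanishes at the start, so its expectation is zero. Conditioning on $X_0\times Y_0$ multiplies the law of the transcript by $m/m^0$. It yields a core protocol with final beliefs $\bar z$. This proves Theorem 2. ∎

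## Appendix C: Proof of Proposition 1

### C.1 Matrices and Beliefs

Take $R$ from Appendix A. Let $\operatorname{mon}(\zeta)\in\mathbb R^n$ list all monomials in $\zeta$ of degree at most $2\deg R$, and put $\mathbf e=\operatorname{mon}(0)$, a unit coordinate vector.

Adding one to $\zeta_1$, and cyclically shifting the variables, act linearly on $\operatorname{mon}(\zeta)$. Call the two matrices $\Lambda_{+1}$ and $\Lambda_{-1}$. For a word $w=w_1\cdots w_k$ over $\{\pm1\}$, possibly empty, write $\Lambda_w=\Lambda_{w_1}\cdots\Lambda_{w_k}$. The vectors $\Lambda_w\mathbf e$ are exactly the vectors $\operatorname{mon}(\zeta)$ with $\zeta\in\mathbb N^s$. Neither matrix decreases the $L^1$ norm of such a vector.

Let $\psi$ be the coefficient vector of $1-2R(\kappa,\cdot)^2$, scaled so that $\|\psi\|_1=1$. Below, $\Gamma_i$ is a positive rational multiple of $\Lambda_i$. Thus

$$\kappa\in\mathcal H\iff\langle\psi,\Gamma_w\mathbf e\rangle>0\text{ for some word }w. \tag{9}$$

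Unmarked norms are sup norms and their induced operator norms.

Alice's *position* is $\xi=(o_{-1},o_1,r_{-1},r_1,\alpha)\in(\mathbb R^n)^4\times\mathbb R$. Rob's position is $t\in\mathbb R$. Write $r=r_{-1}+r_1$, $n'=4n+1$ and $\mathcal B=[-1,1]^{n'}$.

Take $X_0=\{x_*\}\cup([n']\times\{\pm\})$ and $Y_0=\{y_*,y_+,y_-\}$. Encode positions in $\mathcal B\times[-2,2]$ by

$$P(x_*)=Q(y_*)=\tfrac12,\qquad P(k,\pm)=\frac{2\pm\xi_k}{8n'},\qquad Q(y_\pm)=\frac{4\pm t}{16}.$$

The linear decoding maps $\xi_k=4n'(P(k,+)-P(k,-))$ and $t=8(Q(y_+)-Q(y_-))$ are defined on the whole simplices. Their ranges are bounded by absolute constants. It therefore suffices to construct protocols, biconvex functions and biconvex sets in position coordinates.

We specify *target polytopes* of positions $\xi$ at $t\in\{-2,-1,0,1,2\}$. The targets are their vertices, and one further message from Alice splits any point of a polytope into vertices. The polytopes have boundedly many constraints in a fixed dimension. After repeating vertices if necessary, $J$ and $L$ are absolute constants. Prices are $1$ unless stated otherwise.

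### C.2 The Common Part

For $i=\pm1$, all three problems have the following polytopes at $t=i$ and $t=2i$:

$$
\begin{aligned}
C_i&=\{\xi\in\mathcal B:\ \alpha=0,\ r_{-i}=0,\ o_i+r_i=0\},\\
C_{2i}&=\{\xi\in\mathcal B:\ \text{every block except }r_i\text{ is zero}\}.
\end{aligned}
$$

Say that Alice *holds* $u$ if $t=0$, one of $r_{-1},r_1$ equals $u$, and all other blocks are zero.

**Excursions.** Suppose $t=0$, $r_{\pm1}=0$, $\alpha=0$ and $\|o_{\pm1}\|\le\frac12$. An *excursion* consists of up to three messages.

1. Rob moves to $t=i$, with $i$ uniform in $\{\pm1\}$.
2. Let $\xi'$ have the single nonzero block $r_i=2o_i$. Alice splits $\xi$ equally into $\xi'$ and $2\xi-\xi'$. The latter lies in $C_i$, and they stop there.
3. From $\xi'$, Rob moves to $2i$ or $0$ with equal probability. At $2i$ they stop, since $\xi'\in C_{2i}$.

With probability $\frac34$ the excursion stops in a target polytope. Otherwise Alice holds $2o_i$ for one of the two values of $i$.

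**Lemma 3 (Interpolation Lemma).** *Let $h$ on $\mathbb R^n$ and $h_0$ on $\mathbb R^{n'}$ be convex, vanish at zero, and have Lipschitz constants bounded by an absolute constant. Suppose that*

- *(i) $h_0(\xi)\le\frac14\bigl(h(o_{-1})+h(o_1)\bigr)$ whenever $r_{\pm1}=0$ and $\alpha=0$;*
- *(ii) $h_0(\xi)\ge h(r_i)$ whenever all blocks other than $r_i$ are zero.*

*Then there is a biconvex $\phi$ on the range of the decoding maps, with an absolute Lipschitz constant, such that $\phi(\cdot,0)=h_0$ and $\phi(\cdot,t)=0$ on $C_t$ for $t=\pm1,\pm2$.*

*Proof.* Define

$$h_i(\xi)=\tfrac12h(o_i+r_i)+K_1(\|r_{-i}\|+|\alpha|).$$

Let $h_{2i}(\xi)$ be $K_2$ times the norm of the blocks other than $r_i$. Each $h_t$ with $t\neq0$ is convex and vanishes on $C_t$.

The Lipschitz function $\frac12\sum_ih(o_i+r_i)-2h_0(\xi)$ is nonnegative on the subspace in (i). A sufficiently large absolute constant $K_1$ therefore gives $h_{-1}+h_1\ge2h_0$ everywhere. Similarly, $h_0-2h_i$ is Lipschitz and nonnegative on the subspace in (ii). A sufficiently large $K_2$ gives $h_0+h_{2i}\ge2h_i$ everywhere.

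Interpolate $h_{-2},\dots,h_2$ linearly in $t$. Each slice is a convex combination of convex functions of $\xi$. The inequalities just proved give convexity in $t$.

For $it>2$, put $\phi=h_{2i}+K_3(|t|-2)$, where $K_3$ bounds $h_{2i}-h_i$ on the bounded range of $\xi$. This preserves biconvexity. ∎

**Unwinding a word.** Problems (a) and (b) use the linear map and polytope

$$W(\xi)=r+\tfrac14(\Gamma_{-1}o_{-1}+\Gamma_1o_1),\qquad
C_0=\{\xi\in\mathcal B:\ \alpha=0,\ W(\xi)\in[0,1]\mathbf e\}.$$

Suppose Alice holds $\mu\Gamma_w\mathbf e$, where $\mu>0$ and $w=w_1\cdots w_k$. Suppose also that

$$\|16^l\mu\,\Gamma_{w_{l+1}\cdots w_k}\mathbf e\|\le\tfrac12\qquad(0\le l\le k). \tag{10}$$

Then a finite protocol always reaches a target polytope, as follows.

When Alice holds $\Gamma_iu$, let $\xi'$ have the single nonzero block $o_i=8u$. She splits $\xi$ equally into $\xi'$ and $2\xi-\xi'$. The latter has $W=0$ and lies in $C_0$.

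From $\xi'$, run an excursion. If it returns, Alice holds either $0$, which lies in $C_0$, or $16u$. Repeat this for the successive letters of $w$. After $k$ repetitions she holds $16^k\mu\mathbf e$, which lies in $C_0$. Condition (10) keeps every position in $\mathcal B$.

Problems (a) and (b) both start at $t=0$ with $\alpha=\frac12$ and all other blocks zero. We write $[u]$ for the position with $r_1=u$, $\alpha=1$ and all other blocks zero.

### C.3 Problem (a)

Scale the matrices so that $\|\Gamma_i\|\le\frac14$. Let $g$ be the sign vector of $\psi$, so that $\langle\psi,g\rangle=1$. At $t=0$ use $C_0$, the polytope

$$C_0'=\{[u]:\|u\|\le1,\ \langle\psi,u\rangle=0\},$$

and the single point $[-g]$, which has price $\frac12$.

*Suppose $\kappa\in\mathcal H$.* Choose $w$ as in (9). Put $\mu=16^{-|w|-1}$, $u=\mu\Gamma_w\mathbf e$ and $\beta=\langle\psi,u\rangle\in(0,\frac1{16}]$. Alice's first message leads to:

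- holding $u$, with probability $\frac12$;
- the point $[-g]$, with probability $\beta/2$;
- the point $[(\beta g-u)/(1-\beta)]\in C'_0$, with probability $(1-\beta)/2$.

These positions average to the start. In the first case the agents unwind $w$, since (10) holds. The protocol always ends at a target, and its expected price is $1-\beta/4<1$.

*Suppose $\kappa\notin\mathcal H$.* Define

$$h(u)=\sup_w\langle\psi,\Gamma_wu\rangle,\qquad
h_0(\xi)=\max\bigl\{\langle\psi,W(\xi)\rangle,\ h(W(\xi))-2\alpha\bigr\}.$$

The function $h$ is sublinear and $1$-Lipschitz. It satisfies $h(u)\ge\langle\psi,u\rangle$ and $h(\Gamma_iu)\le h(u)$. When $\alpha=0$ we have $h_0=h(W)$, so both hypotheses of Lemma 3 hold.

By (9), $h(\mathbf e)\le0$, and hence $h_0\le0$ on $C_0$. Direct substitution gives $h_0=0$ on $C'_0$ and at the start, and $h_0([-g])=-1$. Thus $\Phi=1+\phi/2$ has the required properties.

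### C.4 Problem (b)

Take $\Gamma_i=16\Lambda_i$, and let $\psi'$ be the coefficient vector of $R(\kappa,\cdot)^2$. At $t=0$ use $C_0$ and the possibly empty polytope

$$C''_0=\Bigl\{[-u]:\ u\ge0,\ \textstyle\sum_ku_k=\frac12,\ \langle\psi',u\rangle=0\Bigr\}.$$

*Suppose $\kappa\in\mathcal H$.* Choose a root $\zeta$, and put $u=\operatorname{mon}(\zeta)/(2\|\operatorname{mon}(\zeta)\|_1)$. Alice splits the start equally between $[-u]\in C_0''$ and holding $u$. The vector $u$ has the form $\mu\Gamma_w\mathbf e$. Condition (10) holds because the matrices $\Lambda_i$ do not decrease the $L^1$ norm of monomial vectors. Unwinding $w$ completes the protocol.

*Suppose $\kappa\notin\mathcal H$.* Let $\mathcal K$ consist of all finite nonnegative combinations of the vectors $\operatorname{mon}(\zeta)$, $\zeta\in\mathbb N^s$. Both $\Gamma_i$ preserve $\mathcal K$. Since $R(\kappa,\cdot)$ has no root, $\psi'$ is positive on $\mathcal K\setminus\{0\}$. Define convex sets

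$$
\begin{aligned}
E_0&=\operatorname{conv}\bigl(\{\alpha=0,\ W\in\mathcal K\}\cup C''_0\bigr),\\
E_i&=\{\alpha=0,\ r_{-i}=0,\ o_i+r_i\in\mathcal K\},\\
E_{2i}&=\{\text{every block except }r_i\text{ is zero}\}.
\end{aligned}
$$

Each contains zero and the target polytopes at its value of $t$. They satisfy

$$E_{-1}\cap E_1\subseteq E_0,\qquad E_0\cap E_{2i}\subseteq E_i,\qquad E_{2i}\cap(E_{-i}\cup E_{-2i})=\{0\}.$$

Hence, for each $\xi$, the integers $t$ with $\xi\in E_t$ are consecutive. It follows that

$$E=\{(\xi,t):\ |t|\le2,\ \xi\in E_{\lfloor t\rfloor}\cap E_{\lceil t\rceil}\}$$

has convex slices in both coordinates.

In finite dimensions, the mean of a bounded random point of a convex set belongs to that set, whether or not the set is closed. By backward induction, a finite protocol that ends in $E$ almost surely must start in $E$.

If the start were in $E_0$, it would be the midpoint of some $[-u]\in C''_0$ and a position with $W\in\mathcal K$. Since $W=0$ at the start, this would give $u\in\mathcal K$. But $u\ne0$ and $\langle\psi',u\rangle=0$, a contradiction.

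### C.5 Problem (c)

Again scale so that $\|\Gamma_i\|\le\frac14$. Alice starts by holding $\mathbf e/2$. The only polytope at $t=0$ is

$$\widehat C_0=\{\xi\in\mathcal B:\ \alpha=0,\ \langle\psi,r\rangle\le0,\ o_i+\Gamma_ir=0\text{ for }i=\pm1\}.$$

*Suppose $\kappa\notin\mathcal H$.* We maintain that Alice holds a positive multiple $u$ of some $\Gamma_w\mathbf e$, with $\|u\|\le\frac12$. By (9), $\langle\psi,u\rangle\le0$.

Let $\xi'$ have $o_i=2\Gamma_iu$ for both $i$, and all other blocks zero. Alice splits equally into $\xi'$ and $2\xi-\xi'\in\widehat C_0$. From $\xi'$, run an excursion. If it returns, she holds $4\Gamma_iu$, which preserves the invariant.

Each repetition uses at most four messages and continues with probability $\frac18$. Stopping after $k$ repetitions, and splitting into vertices, gives the required protocol.

*Suppose $\kappa\in\mathcal H$.* Define

$$h(u)=\sum_w4^{-|w|}\langle\psi,\Gamma_wu\rangle_+,\qquad
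h_0(\xi)=\langle\psi,r\rangle_++\tfrac14\sum_{i=\pm1}h(o_i+\Gamma_ir).$$

The function $h$ is convex and $2$-Lipschitz. It satisfies

$$h(u)=\langle\psi,u\rangle_++\tfrac14\sum_ih(\Gamma_iu),$$

so both hypotheses of Lemma 3 hold with equality. The function $h_0$ vanishes on $\widehat C_0$. At the start it equals $h(\mathbf e/2)$, which is positive by (9). Take $\Phi=\phi$. This proves Proposition 1. ∎

## Appendix D: Proof of Proposition 2

Let $X_i$ be the set of cells of agent $i$. The likelihood of a transcript factors as $\prod_i\alpha^i(x_i)$, with $\alpha^i\in\mathbb R_{\ge0}^{X_i}$.

Define the *success function* $\Psi_0(\alpha)$ by summing, over the states at which the resulting posteriors agree, the state's probability times this likelihood. This function is nonnegative and positively homogeneous in each $\alpha^i$. It is semi-algebraic, with a description computable from the input.

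**Part (a).** Define

$$\Psi_{T+1}(\alpha)=\max_i\ \sup\Bigl\{\sum_k\Psi_T(\alpha^i_k,\alpha^{-i}):\ \alpha^i_k\ge0,\ \sum_k\alpha^i_k=\alpha^i\Bigr\}.$$

By Carathéodory's theorem, $|X_i|+1$ summands suffice. Quantifier elimination therefore computes a semi-algebraic description of each $\Psi_T$.

At the all-ones point, $\Psi_T(\mathbf 1)$ is the supremum of the success probability over protocols with at most $T$ messages. Indeed, finite splits are realized by messages, and Jensen's inequality shows that infinite alphabets do no better. So the condition $\Psi_T(\mathbf 1)>1-\delta$ is decidable.

**Part (b).** Put $\Psi=\sup_T\Psi_T$, so that $1-\delta^*=\Psi(\mathbf 1)$. Part (a) supplies lower bounds converging to this number. We need upper bounds that also converge to it.

The function $\Psi$ is finite, nonnegative, homogeneous and superadditive in each argument. Hence it is concave and nondecreasing in each argument. Monotonicity and homogeneity make it continuous where all coordinates are positive.

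Call a rational polynomial $\Xi$ a *certificate* if, on $\prod_i\Delta(X_i)$, it is concave in each argument and satisfies $\Xi\ge\Psi_0$. This property is decidable by Tarski's theorem. Induction on $T$ gives $\Xi\ge\Psi$ on that domain. If $\alpha^\circ$ is the tuple of uniform distributions, then

$$1-\delta^*\le\Xi(\alpha^\circ)\prod_i|X_i|.$$

It remains to show that certificates make this bound arbitrarily tight. Let $\varphi$ be a smooth probability density supported on vectors with all coordinates in $[1,2]$. For $\rho>0$, set

$$\widetilde\Psi(\alpha)=\int\Psi(\alpha+\rho u)\varphi(u)\,du+\rho\Bigl(N+1-\sum_i\|\alpha^i\|_2^2\Bigr).$$

This function is smooth on a neighborhood of the product of simplices. On that product it is strongly concave in each argument, and by monotonicity it exceeds $\Psi$ by at least $\rho$. A sufficiently close $C^2$ approximation by a rational polynomial is therefore a certificate.

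Finally, $\widetilde\Psi(\alpha^\circ)\to\Psi(\alpha^\circ)$ as $\rho\to0$, by continuity. The two bounds in Algorithm 1 thus converge to $\delta^*$, and the algorithm terminates. ∎
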